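\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\keep}{\mathrm{keep}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hop}{hop}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\App}{App}
\DeclareMathOperator{\Com}{Com}
\DeclareMathOperator{\fav}{top}

\begin{document}
\title{On the Distortion of Proportional Assemblies \\ with Representative Candidates}
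\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study elections for an assembly of $k$ seats when voters and candidates lie in an unknown metric space and report only rankings. Following Monroe, the electorate must be divided into $k$ districts of equal size, each represented by a different candidate. The cost is the average distance from a voter to her representative. Seating $k$ random citizens can be unboundedly worse than the best assembly. With adversarial candidates, it is known that every rule based only on the voters' rankings has distortion $\Omega(\log k)$. We consider a lottery followed by an election.

Our main result is a randomized rule whose distortion is an absolute constant, independent of $k$, of the number of candidates, and of the metric space. It uses the first choice of each voter, and the ranking that each candidate, as a citizen, has over the other candidates. If at least $2k\ln(k/\delta)$ candidates are drawn i.i.d.\ from the voters, then with probability at least $1-\delta$, its expected cost is within a constant factor of the best assembly whose members may be located anywhere. If the candidates' own ballots cannot be identified, a second randomized rule comes within an absolute constant factor of this benchmark in the limit of many i.i.d.\ candidates, for each fixed electorate and $k$. The constants are large, and we do not give polynomial-time implementations.
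\end{abstract}

\section{Introduction}

Ballots tell us whom voters prefer, but not by how much. The metric distortion framework \cite{ABP} measures what is lost as a result. Voters and candidates are points of a metric space, voters rank candidates by distance, and the outcome of an election is compared with the one that an observer of the distances would choose. For a single office, the best deterministic rules lose a factor of 3 \cite{GHS}.

Cheng, Dughmi and Kempe \cite{CDK17,CDK18} asked what changes when the candidates are \emph{representative}, i.e., drawn at random from the voters. They characterized the positional rules that then have constant expected distortion. They ended by proposing the study of hybrids between elections and \emph{sortition}, the filling of offices by lot.

For a single office, such a hybrid can gain little in representation: by the triangle inequality, one random citizen is already within a factor of 2 of the best location, in expectation. Sortition, however, is usually proposed for assemblies. An assembly should mirror the whole electorate, and Monroe \cite{Monroe} gave this goal a standard form. The voters are split into $k$ districts of equal size, not necessarily geographic ones, and each district receives its own representative. In a metric space, the natural cost is the average distance between a voter and her representative.

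For this objective, both pure approaches fail. A lottery for the $k$ seats can lose an unbounded factor (Example~\ref{ex:lottery}). An election among adversarial candidates contains metric matching as a special case, and for matching, Anari, Charikar and Ramakrishnan \cite{ACR} proved that every rule, even a randomized one, has distortion $\Omega(\log k)$. (See \cite{CHHHR} for a recent sublinear upper bound for matching.)

We show that the hybrid succeeds. Candidates who come from the electorate have two useful features: they have preferences of their own, and they are found wherever the voters are. Our main result (Theorem~\ref{thm:main}) uses the first feature. If each voter names her favorite and each candidate publishes his\footnote{As in \cite{CDK18}, candidates are ``he'' and voters are ``she.''} ranking of the others, then a randomized rule has constant distortion, for every number of seats and every slate. Corollary~\ref{cor:lottery} adds the second feature. A lottery for $O(k\log k)$ candidates, followed by this election, is with high probability within a constant factor of the \emph{ideal} assembly, whose members may be placed anywhere. Finally, Theorem~\ref{thm:anonymous} returns to the information model of \cite{CDK18}, in which the rule sees only the distribution of the voters' rankings. There, we obtain an absolute constant in the limit of many representative candidates, at a rate that depends on the electorate and on $k$.

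These results contrast with what is known for the most common committee objective, in which each voter pays her distance to the nearest winner. Its distortion is unbounded already for three seats \cite{CSV}, and it remains unbounded when everybody ranks everybody \cite{BCFRSS}. Constant factors are known for other notions of representation, such as guarantees to coalitions of voters \cite{KKK,EM} or the quality of a single decision made by a random panel \cite{CMP}.

The closest earlier result is due to Anshelevich and Zhu \cite{AZ}. They obtain distortion 3 for a broad class of facility assignment problems when the \emph{numerical} distances between candidates are known; see also \cite{GKRSV}. They also use the candidates' rankings of one another, for a single-winner problem. We borrow their step of moving each voter to her favorite candidate. Our task is to solve the remaining problem from rankings alone. We know of no earlier bound for Monroe's objective in general metric spaces that is independent of $k$ and uses no numerical distances.

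The proof has two parts. First, we show that metrics which induce the same rankings are, up to a constant factor, sums of local truncations of one common metric. This part uses Frink's metrization lemma \cite{Frink}. It is related to Le Gouic's theorem \cite{LeGouic} that comparisons of distances determine a geodesic metric up to scale, but it makes no assumption on the space. Second, we merge the optimal solutions for all these metrics by a random process that copies them piece by piece. The geometric spacing of its levels follows ideas from simultaneous optimization for concave costs \cite{GP} and from $K$-divisibility in interpolation theory \cite{BK}. The pieces are chosen by correlated sampling \cite{KT,BNS}. The process never relaxes the requirement that seats be whole, which is what lets it select an assembly as well as assign voters to one.

\section{Preliminaries}

We write $P\lesssim Q$ if $P\le cQ$ for an absolute constant $c$.

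\subsection{Voters, Candidates, and Ballots}

The \emph{electorate} is a Borel probability measure $q$ with finite first moment on a separable metric space $(\Omega,d)$. Point masses are allowed. A \emph{slate} $C$ consists of $n$ candidates located in $\Omega$, possibly several at one location. The candidates are \emph{representative} if their locations are drawn i.i.d.\ from $q$.

Voters and candidates sincerely rank the candidates by non-decreasing distance, with arbitrary (measurable) tie breaking. We write $\fav(\omega)$ for the first choice of a voter at $\omega$. We consider two kinds of rules, neither of which knows $\Omega$, $d$ or $q$.
\begin{itemize}
\item A rule with \emph{public candidate ballots} sees each candidate's share of the first choices, and each candidate's ranking of the other candidates.
\item A rule with \emph{anonymous ballots} sees only the fraction of voters who have each ranking of $C$.
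\end{itemize}

\subsection{Assemblies, Social Cost, and Distortion}

Let $k\le n$ be the number of seats.

\begin{definition}[Assembly]
An assembly consists of distinct candidates $i_1,\dots,i_k$ and probability measures $q_1,\dots,q_k$, the \emph{districts}, with $q=\frac1k\sum_l q_l$. Its cost is
\[
\frac1k\sum_{l=1}^k\int d(\omega,i_l)\,\mathrm{d}q_l(\omega).
\]
\end{definition}

A rule outputs both the winners and the districts. It specifies which fraction of the voters who submitted each ballot goes to each district, and these voters are divided independently of their locations.\footnote{If the number of voters is finite and divisible by $k$, the Birkhoff--von Neumann theorem turns such a division into a random partition into equal districts, with the same expected cost.}

Let $\OPT(C)$ be the infimum cost of an assembly from $C$. The \emph{ideal cost} $c^*$ is the infimum when $i_1,\dots,i_k$ may be arbitrary points of $\Omega$, not necessarily distinct. Thus, $c^*\le\OPT(C)$. The \emph{distortion} of a randomized rule on $C$ is its expected cost divided by $\OPT(C)$, with $0/0=1$. For representative candidates, the \emph{expected distortion} also averages over $C$. For $k=1$, these are the notions of \cite{CDK18}.

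\begin{example}\label{ex:lottery}
Let $q$ be uniform on $k\ge2$ points at mutual distance 1, so that $c^*=0$. A lottery for $k$ seats misses each point with probability $(1-1/k)^k\ge 1/4$. Its expected cost is therefore at least $1/4$, however the districts are drawn. Moreover, for fixed $\epsilon>0$, a slate of $(1-\epsilon)k\ln k$ representative candidates misses some point with probability tending to 1 as $k\to\infty$, by the coupon collector bound.
\end{example}

\subsection{Compatible Metrics and Flows}

Let $X$ be a finite set in which each $x$ has a strict ranking $\succ_x$ of the other points. A \emph{pair} is a set of two distinct points. We will use only the following consequence of ranking by distance.

\begin{definition}[Compatibility]\label{def:compatible}
A pseudometric $d$ on $X$ is \emph{compatible} with the rankings if, for all distinct $x,y,z$ with $z\succ_y x$,
\[
d(y,z)\le 2d(x,y)\qquad\text{and}\qquad d(x,z)\le 2d(x,y).
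\]
\end{definition}

If every point ranks the others by $d$, then $d$ is compatible, by the triangle inequality. The compatible pseudometrics form a polyhedral cone, which contains the metric giving all pairs length 1.

A \emph{flow} is an antisymmetric function $F:X\times X\to\RR$. Its net outflow is $\partial F(x)=\sum_z F(x,z)$, and its cost is $\norm{F}_d=\sum_e|F(e)|\,d(e)$, summed over pairs. For $u\in\RR^X$ with sum 0, let $T_d(u)=\min\{\norm F_d:\partial F=u\}$. This is also the least cost of shipping the positive part of $u$ directly to its negative part.

For $A=\ZZ$ or $A=(-\infty,0]$, a metric $d$, and $u\in\RR^X$ with sum in $A$, define
\[
N^A_d(u)=\min\{\norm F_d:\ u-\partial F\in A^X\}.
\]
We call the flows in this minimum \emph{feasible}. The case $A=\ZZ$ will gather votes into whole seats, and the case $A=(-\infty,0]$ will ensure that nobody holds two seats.

We need two standard tools. The first is systematic sampling \cite{Madow}, applied along a forest.

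\begin{lemma}\label{lem:round}
Let $d$ be a metric, and let $u\in\RR^X$ have an integer sum. There is a random $m\in\ZZ^X$ with the same sum such that, for all $x$,
\[
m_x\in\{\lfloor u_x\rfloor,\lceil u_x\rceil\},\qquad
\E|u_x-m_x|\le2\dist(u_x,\ZZ),\qquad
\E\,T_d(u-m)\le 2N^{\ZZ}_d(u).
\]
\end{lemma}

\begin{proof}
Let $F$ attain $N_d^\ZZ(u)$. By canceling cycles, we may assume that its support is a forest. Root each tree, and number $X$ in depth-first order, so that every rooted subtree is an interval. Let $s_i=u_1+\dots+u_i$, draw $\xi$ uniformly from $[0,1)$, and set $m_i=\lfloor s_i+\xi\rfloor-\lfloor s_{i-1}+\xi\rfloor$.

For every interval $I$, the sum $m(I)$ is $u(I)$ rounded up or down, and it has mean $u(I)$. Hence, $\E|u(I)-m(I)|\le2\dist(u(I),\ZZ)$. Singletons give the first two claims.

If $I$ is a whole tree, then $u(I)\in\ZZ$, so $m(I)=u(I)$. Thus, $u-m$ can be routed within the forest. The edge $e$ above a subtree $I$ then carries $|u(I)-m(I)|$, while feasibility of $F$ gives $\dist(u(I),\ZZ)\le|F(e)|$. Summing over the edges gives the last claim.
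\end{proof}

The second tool is a form of the minimax theorem.

\begin{lemma}\label{lem:minimax}
Let $\mathcal K$ be a polyhedral cone, and let $\Lambda:\mathcal K\to\RR$ be concave and positively homogeneous. Consider finitely many outcomes whose costs are linear in $d\in\mathcal K$. Suppose that for every finite family $d_1,\dots,d_p\in\mathcal K$, some outcome has cost at most $\sum_t\Lambda(d_t)$ under $\sum_td_t$. Then a single distribution over outcomes has expected cost at most $\Lambda(d)$ under every $d\in\mathcal K$.
\end{lemma}

\begin{proof}
Let $d_1,\dots,d_p$ generate $\mathcal K$. Consider the zero-sum game in which we choose an outcome, an adversary chooses $t$, and we pay the cost under $d_t$ minus $\Lambda(d_t)$. The hypothesis, applied to the family $(\beta_td_t)_t$, answers each mixed strategy $\beta$ with a payment of at most 0. So some distribution has expected cost at most $\Lambda(d_t)$ under each $d_t$. Under $d=\sum_t\beta_td_t$ with $\beta\ge0$, its expected cost is at most $\sum_t\beta_t\Lambda(d_t)\le\Lambda(d)$.
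\end{proof}

\section{The Main Result}

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha$ with the following property. For all $n\ge k\ge1$, there is a randomized rule with public candidate ballots whose expected cost is at most $\alpha\cdot\OPT(C)$, for every electorate and every slate $C$ of $n$ candidates.
\end{theorem}

The theorem does not need the slate to be random. When it is, the comparison extends to assemblies that were never on the ballot.

\begin{corollary}\label{cor:lottery}
Let $\delta\in(0,1/2]$, and draw $n\ge2k\ln(k/\delta)$ representative candidates. With probability at least $1-\delta$ over the slate, the rule of Theorem~\ref{thm:main} has expected cost at most $3\alpha c^*$.
\end{corollary}

By Example~\ref{ex:lottery}, order $k\log k$ candidates are necessary for such a guarantee, even if all distances are known.

With enough representative candidates, their ballots need not be public. Let $\eta(C)$ be the average distance from a voter to her $k$th nearest candidate.

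\begin{theorem}\label{thm:anonymous}
There is an absolute constant $\alpha'$ with the following property. For all $n\ge k\ge 1$, there is a randomized rule with anonymous ballots whose expected cost is at most $\alpha'(c^*+k\,\eta(C))$, for every electorate and every slate $C$ of $n$ candidates. For each fixed electorate and $k$, with representative candidates, these rules satisfy
\[
\limsup_{n\to\infty}\E[\text{cost}]\le\alpha'c^*.
\]
In particular, if $c^*>0$, their expected distortion is at most $\alpha'+o(1)$ as $n\to\infty$.
\end{theorem}

For adversarial slates, the distortion with anonymous ballots is $\Omega(\log k)$ however large $n$ is. For $n=k$, this is \cite[Theorem~2]{ACR}. For larger $n$, one adds candidates who are arbitrarily far from all voters.

We prove Theorem~\ref{thm:main} in this section, and the other two statements in Section~\ref{sec:representative}. In view of Lemma~\ref{lem:minimax}, the heart of the matter is the following inequality.

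\begin{theorem}\label{thm:sum}
Let $d_1,\dots,d_p$ be metrics on $X$ that are compatible with the same rankings, and let $D=\sum_td_t$. Let $A$ be $\ZZ$ or $(-\infty,0]$, and let $u\in\RR^X$ have its sum in $A$. Then
\[
N^A_D(u)\ \lesssim\ \sum_{t=1}^pN^A_{d_t}(u).
\]
\end{theorem}

On the right, each metric chooses its own flow. On the left, one flow must serve them all. The constant depends on neither $p$ nor $|X|$. Sections~\ref{sec:yardstick} and~\ref{sec:merging} prove Theorem~\ref{thm:sum}; we fix its data throughout, and assume that $|X|\ge2$.

\subsection{A Common Yardstick}\label{sec:yardstick}

Rankings cannot distinguish a metric from an increasing concave function of it. We prove an approximate converse: there is a metric $\rho$ such that, as seen from each point, every $d_t$ is roughly a concave function of $\rho$.

The idea is that Definition~\ref{def:compatible} lets us pass from one pair to another while at most doubling the length. A pair should be short in $\rho$ if many such doublings are needed to reach the other pairs. To obtain a metric, we use the following result.

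\medskip\noindent
\textbf{Frink's lemma} \cite{Frink,Schroeder}. \emph{Let $\sigma$ assign positive lengths to pairs, with $\sigma(x,z)\le2\max\{\sigma(x,y),\sigma(y,z)\}$ for all distinct $x,y,z$. Then its shortest-path metric $\rho$ satisfies $\sigma/4\le\rho\le\sigma$.}

\begin{lemma}\label{lem:yardstick}
Let $K=128$. There is a metric $\rho$ on $X$ such that for every $d\in\{d_1,\dots,d_p\}$ and all $x,y,z$ with $y\ne x$,
\[
d(x,z)\le K\,d(x,y)\cdot\max\Big\{1,\frac{\rho(x,z)}{\rho(x,y)}\Big\}.
\]
\end{lemma}

\begin{proof}
Form a directed graph on the pairs. Whenever $x,y,z$ are distinct and $z\succ_yx$, it has arcs from $\{x,y\}$ to $\{y,z\}$ and to $\{x,z\}$. Along an arc, each $d_t$ at most doubles. Since any point $b$ prefers one of two other points to the other, we have:
\begin{equation}\label{eq:compose}
\text{for distinct $a,b,c$, one of $\{a,b\}$ and $\{b,c\}$ has an arc to $\{a,c\}$.}
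\end{equation}
Let $\hop(e,f)$ be the directed distance in this graph. Let $R(e)$ be the set of pairs reachable from $e$, including $e$, and let $\ecc(e)=\max_{f\in R(e)}\hop(e,f)\le|X|^2$. Choose $M$ so that $2^{M-|X|^2}\ge d_t(f)/d_t(e)$ for all $t,e,f$, and define
\[
\sigma(e)=2^{M|R(e)|-\ecc(e)}.
\]
Consider an arc $e\to f$, so that $R(f)\subseteq R(e)$. If the inclusion is strict, then $\sigma(f)\le\sigma(e)$. Otherwise, $\ecc(e)\le\ecc(f)+1$, so $\sigma(f)\le2\sigma(e)$. By \eqref{eq:compose}, Frink's lemma applies and gives a metric $\rho$ with $\sigma/4\le\rho\le\sigma$.

Now let $x,y,z$ be distinct (the other cases are trivial), and write $e=\{x,y\}$ and $f=\{x,z\}$. If $z\succ_xy$, then $d(f)\le2d(e)$, and we are done. Otherwise, there is an arc $f\to e$, and it suffices to prove
\begin{equation}\label{eq:growth}
d(f)/d(e)\le32\,\sigma(f)/\sigma(e).
\end{equation}
If $f\notin R(e)$, then $R(e)\subsetneq R(f)$, and \eqref{eq:growth} follows from the choice of $M$. So assume that $L=\hop(e,f)$ is finite. Then $R(e)=R(f)$ and $d(f)\le2^Ld(e)$. We make two observations.

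\begin{enumerate}
\item \emph{If $\hop(e,e')\le s$ and $a\in e'\setminus\{x\}$, then $\hop(e,\{x,a\})\le s+1$.}

We use induction on $s$. The claim is clear if $x\in e'$, which covers $s=0$. Otherwise, write $e'=\{a,b\}$. The pair before $e'$ on a shortest path from $e$ contains $a$ or $b$. In the first case, the induction hypothesis applies directly. In the second, it gives $\hop(e,\{x,b\})\le s$, and we apply \eqref{eq:compose} to $x,b,a$.

\item \emph{If $\hop(e,e')\le L-3$, then $\hop(f,e')\le2$.}

For $a\in e'\setminus\{x\}$, the first observation gives $\hop(e,\{x,a\})\le L-2$. Hence, $a\neq z$, and $\{x,a\}$ has no arc to $f$. So $a\succ_xz$, and $f$ has an arc to $\{x,a\}$. If $x\notin e'$, one more arc reaches $e'$, by \eqref{eq:compose}.
\end{enumerate}

We deduce that $\ecc(f)\le\ecc(e)-L+5$. If $L\le3$, this follows from the arc $f\to e$. Otherwise, take a shortest path from $e$ to any pair of $R(e)$. Replace its first $L-3$ arcs, or all of it if it is shorter, by at most two arcs from $f$. Since $L\le\ecc(e)$, the result has at most $\ecc(e)-L+5$ arcs. Therefore, $\sigma(f)/\sigma(e)\ge2^{L-5}$, which proves \eqref{eq:growth}.
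\end{proof}

From now on, ``Lipschitz'' refers to $\rho$ unless we say otherwise. An increasing concave function that vanishes at 0 is a mixture of truncations $r\mapsto\min\{r,h\}$. The next lemma gives such a representation for each $d_t$, with thresholds that vary slowly across $X$.

\begin{lemma}\label{lem:terms}
For every $d\in\{d_1,\dots,d_p\}$, there are finitely many weights $a_i>0$ and $1$-Lipschitz functions $h_i:X\to\RR_{\ge0}$ such that for all $x,z$,
\[
\tfrac12\,d(x,z)\ \le\ \sum_ia_i\min\{\rho(x,z),h_i(x)\}\ \le\ 14K\,d(x,z).
\]
\end{lemma}

\begin{proof}
Let $\mu_i=2^{-i}K\max_e d(e)/\rho(e)$, and choose $I$ with $\mu_I\le\frac12\min_ed(e)/\rho(e)$. Define
\[
\gamma_i(x)=\max_{y,y'\in X}\big[d(y,y')-\mu_i\rho(x,y)-\mu_i\rho(x,y')\big].
\]
Then $0=\gamma_0\le\gamma_1\le\cdots$, and $\gamma_i$ is $2\mu_i$-Lipschitz. For $0\le i<I$, let $a_i=3\mu_i$ and $h_i=(\gamma_{i+1}-\gamma_i)/a_i$. Each $h_i$ is non-negative and $1$-Lipschitz. Fix $x\ne z$, and write $r=\rho(x,z)$ and $\ell=d(x,z)$. The sum in the lemma is
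\[
S=\sum_{i<I}\min\{3\mu_ir,\ \gamma_{i+1}(x)-\gamma_i(x)\}.
\]

For the lower bound, let $j\le I$ be the first index with $\mu_jr\le\ell/2$. Taking $y=x$ and $y'=z$ gives $\gamma_j(x)\ge\ell/2$. For $i<j$, we have $3\mu_ir>\ell/2$. Hence, $S\ge\min\{\ell/2,\gamma_j(x)\}=\ell/2$.

For the upper bound, let $j$ be the last index with $\mu_jr\ge K\ell$, so that $\mu_jr<2K\ell$. Lemma~\ref{lem:yardstick} gives $d(x,y)\le K\ell+\mu_j\rho(x,y)$ for all $y$. By the triangle inequality, $\gamma_j(x)\le2K\ell$. Hence,
$S\le\gamma_j(x)+3r\sum_{i\ge j}\mu_i\le14K\ell$.
\end{proof}

\subsection{Merging the Optimal Flows}\label{sec:merging}

Let $V=\sum_tN^A_{d_t}(u)$. Apply Lemma~\ref{lem:terms} to each $d_t$, and collect all resulting \emph{terms} $(a_\theta,h_\theta)$ in one family, indexed by $\theta$. Then
\begin{equation}\label{eq:S}
D(x,z)\ \lesssim\ S(x,z):=\sum_\theta a_\theta\min\{\rho(x,z),h_\theta(x)\}\ \lesssim\ D(x,z).
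\end{equation}
Fix an optimal feasible flow for each $d_t$, and call it $F_\theta$ for every term $\theta$ that came from $d_t$. A pair $e=\{x,z\}$ is \emph{$\theta$-short} if $\rho(e)\le\max\{h_\theta(x),h_\theta(z)\}$. Its \emph{budget} is
$b_\theta(e)=a_\theta\min\{\rho(e),\max\{h_\theta(x),h_\theta(z)\}\}$.
Lemma~\ref{lem:terms}, applied at both ends of each pair, gives
\begin{equation}\label{eq:budget}
\sum_\theta\sum_eb_\theta(e)\,|F_\theta(e)|\ \lesssim\ V.
\end{equation}

The plan is as follows. We pass through levels $j=0,1,2,\dots$. At level $j$, the metric $D$ is bounded by a tariff that charges a rate $\lambda_j$ per unit of $\rho$-length, plus a flat fee $g_j(x)$ at the origin $x$. The rates fall geometrically, and the fees rise. We maintain a tentative flow, which need not be feasible. At each level, every point either keeps its part of this flow or copies its part of some $F_\theta$. It copies with probability comparable to the relative increase in its fee. The final flow pays only for the \emph{changes} in what the tentative flows leave unrouted.

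The following technical lemma divides the terms among the levels. Let $\lambda_j=4^{-j}\sum_\theta a_\theta$, and let $\wt\{\cdot\}$ denote the total weight $a_\theta$ of the terms satisfying a condition.

\begin{lemma}\label{lem:levels}
There are functions $v_{\theta,j}:X\to\RR_{\ge0}$, for $j\ge1$, such that the following hold with $\Delta_j=\sum_\theta a_\theta v_{\theta,j}$ and $g_j=\Delta_1+\dots+\Delta_j$ (so $g_0=0$).
\begin{enumerate}
\item[(a)] $v_{\theta,j}$ is $3$-Lipschitz and at most $h_\theta$. For each $\theta$ and $x$, at most two levels $j$ have $v_{\theta,j}(x)>0$.
\item[(b)] $\wt\{v_{\theta,j}(x)>0\}\le4\lambda_j$ and $\lambda_jv_{\theta,j}(x)\lesssim g_j(x)$.
\item[(c)] $D(x,z)\lesssim\lambda_j\rho(x,z)+g_j(x)$ for all $j\ge0$.
\item[(d)] For each $j\ge0$, there is a $\lambda_j$-Lipschitz function $\kappa_j$ with $0\le\kappa_j\le g_j\lesssim\kappa_j$.
\end{enumerate}
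\end{lemma}

We defer its proof to Section~\ref{sec:levels}. To measure what is left unrouted, define for $s,s'\in\RR$
\[
\Gamma(s,s')=\begin{cases}\dist(s-s',\ZZ)&\text{if }A=\ZZ,\\ |s^+-s'^+|&\text{if }A=(-\infty,0],\end{cases}
\qquad\qquad \psi(s)=\Gamma(s,0)=\dist(s,A),
\]
where $s^+=\max\{s,0\}$. In both cases, $\Gamma$ is a pseudometric with $\Gamma(s,s')\le|s-s'|$. We apply $\Gamma$ and $\psi$ to vectors coordinatewise. For tentative flows $\Phi_0=0,\Phi_1,\dots$, the \emph{residuals} are $r_j=u-\partial\Phi_j$.

Lemma~\ref{lem:copy} constructs cheap tentative flows whose residuals change little. Lemma~\ref{lem:convert} then turns them into one feasible flow.

\begin{lemma}\label{lem:copy}
For every $J\ge 1$, there are flows $\Phi_0=0,\Phi_1,\dots,\Phi_J$ with
\[
\sum_{j=1}^J\Big(\lambda_j\norm{\Phi_j}_\rho+\ip{g_{j-1}}{\Gamma(r_{j-1},r_j)}\Big)+\ip{g_J}{\psi(r_J)}\ \lesssim\ V.
\]
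\end{lemma}

\begin{proof}
We construct random flows for which the bound holds in expectation.

\emph{The labels.} At level $j$, each point receives a label, which is either a term $\theta$ or ``$\keep$.'' The labels have weights
\[
w_\theta(x)=2a_\theta v_{\theta,j}(x),\qquad w_{\keep}(x)=\kappa_{j-1}(x).
\]
Their sum is $Z(x)=2\Delta_j(x)+\kappa_{j-1}(x)$, and $g_j(x)\lesssim Z(x)$ by (d). Draw an independent rate-1 exponential variable $E_\ell$ for each label $\ell$. These variables are shared by all points, and drawn afresh at each level. Point $x$ takes the label $\ell(x)$ minimizing $E_\ell/w_\ell(x)$, so it takes label $\ell$ with probability $w_\ell(x)/Z(x)$. If $Z(x)=0$, it takes the label $\keep$; in that case, $g_j(x)=0$, and the estimates at $x$ below are trivial. By (b) and (d),
\begin{equation}\label{eq:label}
\lambda_j\Pr[\ell(x)=\theta]\lesssim a_\theta\one[v_{\theta,j}(x)>0],
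\qquad
g_j(x)\Pr[\ell(x)=\theta]\lesssim a_\theta v_{\theta,j}(x).
\end{equation}

Next, we show that nearby points rarely disagree. For $e=\{x,z\}$, let $\nabla_\ell=|w_\ell(x)-w_\ell(z)|$ and $\nabla=\sum_\ell\nabla_\ell$. By (a), (b) and (d), we have $\nabla_\theta\le6a_\theta\rho(e)$ and $\nabla\lesssim\lambda_j\rho(e)$. Both points choose $\ell$ if it wins when it is given the smaller of its two weights, and every other label is given the larger. This has probability at least $\min\{w_\ell(x),w_\ell(z)\}/(Z(x)+\nabla)$. Hence,
\[
Z(x)\Pr[\ell(x)=\ell\ne\ell(z)]\le\nabla_\ell+\frac{w_\ell(x)}{Z(x)}\,\nabla.
\]
The probability is 0 if $w_\ell(x)=0$. Together with \eqref{eq:label}, this gives
\begin{align}
g_j(x)\Pr[\ell(x)=\keep\ne\ell(z)]&\lesssim\lambda_j\rho(e),\label{eq:cutkeep}\\
g_j(x)\Pr[\ell(x)=\theta\ne\ell(z)]&\lesssim a_\theta\rho(e)\,\one[v_{\theta,j}(x)>0].\label{eq:cutterm}
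\end{align}

\emph{The flows.} Set
\[
\Phi_j(x,z)=\begin{cases}
\Phi_{j-1}(x,z)&\text{if }\ell(x)=\ell(z)=\keep,\\
F_\theta(x,z)&\text{if $\ell(x)=\ell(z)=\theta$ and $\{x,z\}$ is $\theta$-short,}\\
0&\text{otherwise.}
\end{cases}
\]
Let $\nu_j$ be the $\rho$-cost of the flow copied at level $j$, i.e., in the second case. By \eqref{eq:label} and (a), a $\theta$-short pair $e$ contributes $\lesssim a_\theta\rho(e)|F_\theta(e)|=b_\theta(e)|F_\theta(e)|$ to $\E\sum_j\lambda_j\nu_j$. Since $\norm{\Phi_j}_\rho\le\nu_1+\dots+\nu_j$, inequality \eqref{eq:budget} yields
\begin{equation}\label{eq:length}
\E\sum_j\lambda_j\norm{\Phi_j}_\rho\ \le\ \frac43\,\E\sum_j\lambda_j\nu_j\ \lesssim\ V.
\end{equation}

\emph{The dropped pairs.} If $x$ has the label $\keep$, let $\err_j(x)$ be the sum of $|\Phi_{j-1}(x,z)|$ over all $z$ with a different label. If $x$ has the label $\theta$, let $\err_j(x)$ be the sum of $|F_\theta(e)|$ over the pairs $e\ni x$ that were not copied. There are three kinds of contributions to $\E\sum_j\ip{g_j}{\err_j}$.
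\begin{itemize}
\item Points with the label $\keep$ contribute $\lesssim\E\sum_j\lambda_j\norm{\Phi_{j-1}}_\rho$ in total. This follows from \eqref{eq:cutkeep}, because the labels at level $j$ are independent of $\Phi_{j-1}$.
\item A $\theta$-short pair $e$ contributes $\lesssim a_\theta\rho(e)|F_\theta(e)|=b_\theta(e)|F_\theta(e)|$ over all levels, by \eqref{eq:cutterm} and (a).
\item A pair $e$ that is not $\theta$-short contributes, at each of its ends $x$, an amount $\lesssim\sum_ja_\theta v_{\theta,j}(x)|F_\theta(e)|\le2b_\theta(e)|F_\theta(e)|$, by \eqref{eq:label} and (a).
\end{itemize}
By \eqref{eq:budget} and \eqref{eq:length},
\begin{equation}\label{eq:err}
\E\sum_j\ip{g_j}{\err_j}\lesssim V.
\end{equation}

\emph{The residuals.} Fix a point, and omit it from the notation. If it has the label $\keep$, then $|r_j-r_{j-1}|\le\err_j$. Hence, $\psi(r_j)\le\psi(r_{j-1})+\err_j$ and $\Gamma(r_{j-1},r_j)\le\err_j$. If it has a label $\theta$, then $\psi(r_j)\le\err_j$, because $F_\theta$ is feasible. Hence, $\Gamma(r_{j-1},r_j)\le\psi(r_{j-1})+\err_j$. In both cases,
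\[
2g_j\psi(r_j)+g_{j-1}\Gamma(r_{j-1},r_j)\ \le\ 3g_j\err_j+\psi(r_{j-1})\big(2g_j\one[\ell=\keep]+g_{j-1}\one[\ell\ne\keep]\big).
\]
The last factor is independent of $r_{j-1}$. Since $g_j=g_{j-1}+\Delta_j$ and $\kappa_{j-1}\le g_{j-1}$, its expectation is
\[
\frac{2g_j\kappa_{j-1}+2g_{j-1}\Delta_j}{\kappa_{j-1}+2\Delta_j}\ \le\ 2g_{j-1}.
\]
Take expectations, and sum over points and levels. The terms $2\,\E\ip{g_j}{\psi(r_j)}$ telescope, and $g_0=0$. We obtain
\[
2\,\E\ip{g_J}{\psi(r_J)}+\E\sum_j\ip{g_{j-1}}{\Gamma(r_{j-1},r_j)}\ \le\ 3\,\E\sum_j\ip{g_j}{\err_j}.
\]
Together with \eqref{eq:length} and \eqref{eq:err}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:convert}
If $\Phi_0=0,\Phi_1,\dots,\Phi_{J+1}$ are flows and $\Phi_{J+1}$ is feasible, then
\[
N^A_D(u)\ \lesssim\ \sum_{j=1}^{J+1}\Big(\lambda_j\norm{\Phi_j}_\rho+\ip{g_{j-1}}{\Gamma(r_{j-1},r_j)}\Big).
\]
\end{lemma}

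\begin{proof}
Let $c$ be the absolute constant in Lemma~\ref{lem:levels}(c).

First, let $A=\ZZ$, and write $u^j=r_{j-1}-r_j=\partial(\Phi_j-\Phi_{j-1})$. We have $u=r_{J+1}+\sum_ju^j$, and $r_{J+1}$ is integral. Hence, $N_D^\ZZ(u)\le\sum_jN_D^\ZZ(u^j)$. Apply Lemma~\ref{lem:round} to $u^j$ and $\rho$, obtaining $m$. Ship the positive part of $u^j-m$ directly to its negative part, optimally for $\rho$. By (c), the $D$-cost of this flow is at most
\[
c\lambda_{j-1}T_\rho(u^j-m)+c\ip{g_{j-1}}{|u^j-m|}.
\]
Taking expectations gives
\[
N_D^\ZZ(u^j)\le2c\lambda_{j-1}\big(\norm{\Phi_j}_\rho+\norm{\Phi_{j-1}}_\rho\big)+2c\ip{g_{j-1}}{\Gamma(r_{j-1},r_j)}.
\]
Summing over $j$ proves the claim, since $\lambda_{j-1}=4\lambda_j$.

Now let $A=(-\infty,0]$. By linear programming duality, $N_D^A(u)=\ip{\varphi}{u}$ for some $\varphi\ge0$ that is $1$-Lipschitz for $D$. Define
\[
\varphi_j(x)=\min_z\big[\varphi(z)+c\lambda_j\rho(x,z)\big].
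\]
These functions are non-negative and non-increasing in $j$, and $\varphi_j$ is $c\lambda_j$-Lipschitz for $\rho$. By (c), $0\le\varphi-\varphi_j\le cg_j$; in particular, $\varphi_0=\varphi$. Let $\chi_j=\varphi_{j-1}-\varphi_j$ for $1\le j\le J$, and $\chi_{J+1}=\varphi_J$. Then $\varphi=\sum_j\chi_j$, and each $\chi_j$ is non-negative and $5c\lambda_j$-Lipschitz. Hence,
\[
\ip{\chi_j}{u}=\ip{\chi_j}{r_j}+\ip{\chi_j}{\partial\Phi_j}\le\ip{\chi_j}{r_j^+}+5c\lambda_j\norm{\Phi_j}_\rho.
\]
Finally, $r_{J+1}^+=0$, so summation by parts gives
\[
\sum_{j=1}^{J+1}\ip{\chi_j}{r_j^+}=\sum_{j=1}^J\ip{\varphi-\varphi_j}{r_j^+-r_{j+1}^+}\le c\sum_{j=1}^J\ip{g_j}{\Gamma(r_j,r_{j+1})}.\qedhere
\]
\end{proof}

To finish the proof of Theorem~\ref{thm:sum}, fix any feasible flow $F$, and append $\Phi_{J+1}=F$ to the flows of Lemma~\ref{lem:copy}. Then $\Gamma(r_J,r_{J+1})=\psi(r_J)$, so the two lemmas give $N_D^A(u)\lesssim V+\lambda_{J+1}\norm F_\rho$. The last term vanishes as $J\to\infty$.

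\subsubsection{Proof of Lemma~\ref{lem:levels}}\label{sec:levels}

\begin{proof}
Let $H_j(x)$ be the least $s\ge0$ with $\wt\{h_\theta(x)>s\}\le\lambda_j$. Then $0=H_0\le H_1\le\cdots$. Each $H_j$ is $1$-Lipschitz, because all $h_\theta$ are. Define
\[
v_{\theta,j}=\big(\min\{H_j-2H_{j-1},\ h_\theta-2H_{j-1},\ 2H_{j+1}-h_\theta\}\big)^+.
\]
This function is $3$-Lipschitz and at most $\min\{h_\theta,H_j\}$. It is positive only where $2H_{j-1}<h_\theta<2H_{j+1}$. At a given point, this cannot hold for two levels that differ by at least 2, which proves (a). It also implies $h_\theta>H_{j-1}$, which proves the first part of (b).

Next, we claim that $\Delta_j\ge\frac34\lambda_j(H_j-2H_{j-1})$. We may assume that $H_j>2H_{j-1}$ at the point in question. Then $\wt\{h_\theta\ge H_j\}>\lambda_j$ by the minimality of $H_j$, while $\wt\{h_\theta>H_{j+1}\}\le\lambda_j/4$. So the terms with $H_j\le h_\theta\le H_{j+1}$ have weight at least $\frac34\lambda_j$. Each of them has $v_{\theta,j}=H_j-2H_{j-1}$, proving the claim. Summing over the levels, and using $\lambda_i-2\lambda_{i+1}=\lambda_i/2$, we get
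\begin{equation}\label{eq:fees}
g_j\ \ge\ \frac38\sum_{i=1}^j\lambda_iH_i.
\end{equation}
Since $v_{\theta,j}\le H_j$, this proves the second part of (b).

For (c), write $S(x,z)=\int_0^{\rho(x,z)}\wt\{h_\theta(x)>s\}\,\mathrm{d}s$. The integrand is at most $\lambda_{i-1}=4\lambda_i$ on $[H_{i-1}(x),H_i(x))$, and at most $\lambda_j$ from $H_j(x)$ on. Therefore,
\[
S(x,z)\le4\sum_{i=1}^j\lambda_iH_i(x)+\lambda_j\rho(x,z),
\]
and (c) follows from \eqref{eq:S} and \eqref{eq:fees}.

For (d), part (a) gives $\sum_i(v_{\theta,i}(x)-v_{\theta,i}(z))^+\le6\min\{\rho(x,z),h_\theta(x)\}$ for each $\theta$. Using \eqref{eq:S}, the symmetry of $D$, and (c),
\[
g_j(x)-g_j(z)\ \le\ 6S(x,z)\ \lesssim\ D(z,x)\ \lesssim\ \lambda_j\rho(x,z)+g_j(z).
\]
Thus, $\kappa_j(x)=\min_z[g_j(z)+\lambda_j\rho(x,z)]$ has the required properties.
\end{proof}

\subsection{From Flows to Assemblies}

Let $u\in\RR_{\ge0}^X$ have sum $k$; we think of $u_x$ as the number of seats that the votes for $x$ are worth. For a pseudometric $d$, define the costs of the best apportionment and, if $k\le|X|$, of the best committee:
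\[
\App(d)=\min_{m\in\ZZ_{\ge0}^X,\ \sum_x m_x=k}T_d(u-m),
\qquad\qquad
\Com(d)=\min_{W\subseteq X,\ |W|=k}T_d(u-\one_W).
\]

\begin{proposition}\label{prop:seats}
Let $d_1,\dots,d_p$ be pseudometrics compatible with the same rankings, with sum $D$. Then $\App(D)\lesssim\sum_t\App(d_t)$. If $k\le|X|$, then also $\Com(D)\lesssim\sum_t\Com(d_t)$.
\end{proposition}

\begin{proof}
Both quantities are continuous in $d$. By adding a small constant to the length of every pair, we may assume that all $d_t$ are metrics.

We have $N^\ZZ_{d_t}(u)\le\App(d_t)$. By Theorem~\ref{thm:sum} and Lemma~\ref{lem:round}, some $m\in\ZZ_{\ge0}^X$ with sum $k$ satisfies
\[
T_D(u-m)\le2N_D^\ZZ(u)\lesssim\sum_t\App(d_t).
\]
This is the first claim.

For the second, let $A=(-\infty,0]$. A flow that moves $m$ to some $\one_W$ is feasible for the vector $m-\one_X$. Hence, $N^A_{d_t}(m-\one_X)\le T_{d_t}(m-u)+\Com(d_t)$. Moreover, $\sum_tT_{d_t}(m-u)\le T_D(m-u)$ and $\App(d_t)\le\Com(d_t)$. A second application of Theorem~\ref{thm:sum} thus gives a flow $F$ with
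\[
\partial F\ge m-\one_X\qquad\text{and}\qquad\norm F_D\lesssim\sum_t\Com(d_t).
\]
Replace $F$ by direct shipments from its sources to its sinks. Each $x$ sends at least $(m_x-1)^+$. Each sink $z$ has $m_z=0$ and receives at most 1. Discard shipments until each $x$ sends exactly $(m_x-1)^+$. What remains is a fractional matching of the surplus seats to points without a seat, so there is an integral one of no greater cost. Let $W$ consist of the support of $m$ and the matched points. Then $|W|=k$, and $T_D(u-\one_W)\le T_D(u-m)+\norm F_D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X=C$, with the candidates' rankings, and let $u_i$ be $k$ times the fraction of voters whose first choice is $i$. A \emph{plan} consists of a set $W$ of $k$ candidates and a non-negative matrix $P$ with row sums $u$ and column sums $\one_W$. Its cost is $\sum_{i,i'}P_{ii'}d(i,i')$. The least cost of a plan is $\Com(d)$, and it is attained at one of the finitely many plans in which $P$ is an extreme point. In particular, $\Com$ is concave and positively homogeneous.

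By Proposition~\ref{prop:seats} and Lemma~\ref{lem:minimax}, some distribution over plans has expected cost $\lesssim\Com(d)$ for all compatible $d$, including the true distances. This distribution depends only on $u$ and the rankings. The rule draws a plan from it and seats $W$. It divides the supporters of each candidate $i$ among the districts in the proportions $P_{ii'}/u_i$. By the triangle inequality, its expected cost is
\[
\lesssim\ \int d(\omega,\fav(\omega))\,\mathrm{d}q(\omega)+\frac{\Com(d)}{k}.
\]
The integral is at most $\OPT(C)$. Any assembly yields a plan by moving each voter to her first choice, and $d(\fav(\omega),i_l)\le2d(\omega,i_l)$. Hence, $\Com(d)\le2k\OPT(C)$, which completes the proof.
\end{proof}

\section{Proofs of Corollary~\ref{cor:lottery} and Theorem~\ref{thm:anonymous}}\label{sec:representative}

\begin{proof}[Proof of Corollary~\ref{cor:lottery}]
Fix $\epsilon>0$. Take districts $q_l$ and locations $o_l$ whose costs $c_l=\int d(\omega,o_l)\,\mathrm{d}q_l$ have average at most $c^*+\epsilon$. A representative candidate can be generated by drawing $l$ uniformly, and then a location from $q_l$. Call him \emph{good for $l$} if he is drawn from district $l$ and lies within $2c_l$ of $o_l$. By Markov's inequality, this has probability at least $1/(2k)$.

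With probability at least $1-ke^{-n/(2k)}\ge1-\delta$, every district therefore has a good candidate. These candidates are distinct, and each has cost at most $3c_l$ for his district. So $\Pr[\OPT(C)\le3(c^*+\epsilon)]\ge1-\delta$. Let $\epsilon\to0$, and apply Theorem~\ref{thm:main}.
\end{proof}

For Theorem~\ref{thm:anonymous}, the idea is to let a supporter's ballot stand in for a candidate's own. This causes errors of the order of the distance between the two. Definition~\ref{def:compatible} absorbs these errors once all pairs are lengthened by twice the largest of them. To keep that maximum small, we first reduce the slate to at most $2k$ candidates.

\begin{proof}[Proof of Theorem~\ref{thm:anonymous}]
Let $B$ be the set of ballots (rankings) cast by a positive fraction $q_b$ of the voters. Let $\mathcal K$ be the polyhedral cone of pseudometrics on $B\cup C$ in which each $b$ lists the candidates by non-decreasing distance from $b$. The true distances give an element $\bar d\in\mathcal K$: for each ballot, draw a random voter who cast it, and take expected distances. Any assembly that a rule can output has the same cost under $\bar d$ as under the true distances.

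For now, we allow one candidate to represent several districts. For $d\in\mathcal K$, let $L(d)$ be the least cost of such an assembly for the electorate $(q_b)_{b\in B}$. As before, it is a minimum over finitely many extreme outcomes. Let $\eta_1(d)=\sum_bq_b\,d(b,\fav(b))$, which is linear in $d$. We claim that for $d_1,\dots,d_p\in\mathcal K$ with sum $D$,
\begin{equation}\label{eq:anon}
L(D)\ \lesssim\ \sum_tL(d_t)+k\,\eta_1(D).
\end{equation}

\emph{Reducing the slate.} Let $Q_b$ be the shortest prefix of $b$ that contains the first choices of at least a $1/(2k)$ fraction of the voters. Let $R_d(b)$ be the distance from $b$ to the last member of $Q_b$; this is linear in $d$.

Consider a district of an optimal solution for $L(d)$, with representative $i_l$ and cost $c_l$. At least half of the district lies within $2c_l$ of $i_l$, and the first choices of these voters lie within $4c_l$ of $i_l$. So $R_d(b)\le d(b,i_l)+4c_l$ for every $b$. Averaging within each district gives $\sum_bq_bR_d(b)\le5L(d)$.

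Scan the ballots by increasing $R_D(b)$, and select $Q_b$ if it is disjoint from all previously selected prefixes. For each selected prefix $Q$, take a ballot $b$ with $\fav(b)\in Q$ that minimizes $D(b,\fav(b))$. Put $x=\fav(b)$ into $X$, and call $b_x=b$ his \emph{proxy}. The selected prefixes are disjoint, and each contains the first choices of at least a $1/(2k)$ fraction of the voters. Hence,
\begin{equation}\label{eq:proxy}
\sum_{x\in X}D(b_x,x)\le2k\,\eta_1(D).
\end{equation}
Every $Q_b$ meets a selected prefix $Q_{b'}$ with $R_D(b')\le R_D(b)$. Let $x(b)$ be the point of $X$ in $Q_{b'}$, so that $D(b,x(b))\le3R_D(b)$. Move each ballot $b$ to $x(b)$, and let $u\in\RR^X_{\ge0}$ be $k$ times the resulting distribution. The cost $\tau_t=\sum_bq_b\,d_t(b,x(b))$ of this move satisfies
\begin{equation}\label{eq:move}
\sum_t\tau_t\le3\sum_bq_bR_D(b)\le15\sum_tL(d_t).
\end{equation}

\emph{Using the proxies.} Let each $x\in X$ rank the rest of $X$ as $b_x$ does. Let $\epsilon_t=\max_{x\in X}d_t(b_x,x)$, and let $d'_t(e)=d_t(e)+2\epsilon_t$ for all pairs $e$ of $X$. If $z\succ_yx$, then $d_t(y,z)\le d_t(x,y)+2\epsilon_t$. Thus, both $d'_t(y,z)$ and $d'_t(x,z)$ are at most $2d_t(x,y)+4\epsilon_t=2d'_t(x,y)$. So every $d'_t$ is compatible.

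In an optimal solution for $L(d_t)$, replace each representative $i_l$ by the point of $X$ nearest to him. The distance from $x(b)$ to this point is at most $2d_t(x(b),i_l)$. Hence, $\App(d'_t)\le2k(\tau_t+L(d_t)+\epsilon_t)$. By Proposition~\ref{prop:seats},
\[
L(D)\ \le\ \sum_t\tau_t+\frac1k\App\Big(\sum_td'_t\Big)\ \lesssim\ \sum_t\big(\tau_t+L(d_t)+\epsilon_t\big).
\]
By \eqref{eq:proxy}, $\sum_t\epsilon_t\le2k\,\eta_1(D)$. With \eqref{eq:move}, this proves \eqref{eq:anon}.

\emph{The rule.} By \eqref{eq:anon} and Lemma~\ref{lem:minimax}, some distribution over outcomes, depending only on $(q_b)_{b\in B}$, has expected cost $\lesssim L(\bar d)+k\,\eta_1(\bar d)$. The rule draws districts and provisional representatives $i_l$ from it. Then, for $l=1,\dots,k$, it draws a random ballot $b$ from district $l$, and seats the highest candidate on $b$ who has no seat yet. This candidate is among the first $k$ on $b$. His distance from $i_l$ is therefore at most $\bar d(b,i_l)$ plus the distance from $b$ to its $k$th choice. So the final expected cost is at most twice the provisional one, plus $\eta(C)$.

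It remains to compare $L(\bar d)$ with $c^*$. Take any districts $q_l$ and locations $o_l\in\Omega$, of cost $c$ in the true metric $d$. Let $\beta_l=\int d(\fav(\omega),o_l)\,\mathrm{d}q_l$; these numbers have average at most $c+\eta_1(\bar d)$. Some candidate lies within $\beta_l$ of $o_l$. Let him represent a district with the same distribution of ballots as $q_l$. Routing each ballot through its first choice shows that
\[
L(\bar d)\le\eta_1(\bar d)+\frac2k\sum_l\beta_l\le2c+3\eta_1(\bar d).
\]
Since $\eta_1(\bar d)\le\eta(C)$, the rule has expected cost $\lesssim c^*+k\,\eta(C)$.

\emph{The limit.} We argue as for nearest neighbor classifiers \cite{CH}. Draw an infinite i.i.d.\ sequence of candidates, and let $C$ consist of the first $n$. By separability, for $q$-almost every $\omega$, all balls of positive radius around $\omega$ have positive measure. The distance from $\omega$ to her $k$th nearest candidate then tends to 0 almost surely. It is bounded by the sum of her distances to the first $k$ candidates, which is integrable. By dominated convergence, $\E\,\eta(C)\to0$. The claim about distortion follows from $\OPT(C)\ge c^*$.
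\end{proof}

\section{Conclusions}

For an assembly with equal districts, neither sortition nor an election among arbitrary candidates with anonymous ballots stays within a constant factor of the optimum. A lottery for $O(k\log k)$ candidates, who then publish their rankings and face a plurality ballot, does so with high probability, under a suitable randomized rule. The lottery places candidates near the voters, and the election measures how many voters each of them should speak for.

The main question left open concerns anonymous ballots. In Theorem~\ref{thm:anonymous}, the number of candidates needed depends on the electorate. We do not know whether a number depending only on $k$ suffices for constant distortion.

Our results are about the information contained in ballots. The rules solve linear programs of exponential size, and we made no attempt to optimize the constants. It would be valuable to find a simple rule with a small constant, and to know whether a deterministic rule can achieve constant distortion.

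Finally, our model measures only representation. Cheng et al.\ \cite{CDK18} also raise the issue of the competence of randomly chosen office holders. Since Theorem~\ref{thm:main} holds for every slate, self-nominated candidates can be added to the random ones without affecting Corollary~\ref{cor:lottery}, provided that they rank sincerely. How far a rule can then favor competent candidates, and how it should cope with strategic rankings, are natural next questions.

\end{document}
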